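\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Pseudo-Inversion of Nonlinear Operators\\ by Ordered Tie-Breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pseudo-inverse assigns a best approximate solution to every equation
$T(v)=w$. For nonlinear operators such solutions may be tied, and the second
Moore-Penrose axiom restricts how ties may be resolved. Gofer and Gilboa
proved that a continuous operator on a compact set has a pseudo-inverse, and
that it is unique and continuous when the operator is injective with a convex
image in a Hilbert space. This work gives a simpler proof of their theorem.

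We first observe that if all ties are broken by one fixed order, the second
axiom follows from a single comparison. The rest of the theorem then needs
only compactness and the parallelogram law. Next, the same observation gives
exact conditions for existence and uniqueness for arbitrary operators, and
reduces the proof of their theorem on increasing unions to a few lines. We
also remove the Hilbert space assumption from their theorem on composition
with a projection.
\end{abstract}

\section{Introduction}\label{sec:intro}
Many equations arising in data processing have no solution, or more than one.
For matrices, both difficulties are met by the Moore-Penrose inverse, which
returns the least-squares solution of smallest norm
\cite{penrose55,penrose56}. Extremal properties of this kind were studied for
linear operators in normed spaces by Nashed and Votruba \cite{nashed}, and the
linear theory is surveyed by Ben-Israel and Greville \cite{big}.

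For nonlinear operators, generalized inverses were investigated by Dermanis
\cite{dermanis} in connection with geodesy. Gofer and Gilboa
\cite{gg,ggconf} developed a general theory, in which a pseudo-inverse is a
selection of best approximate solutions that obeys the second Moore-Penrose
axiom. A different definition, for surjective neural networks, was recently
proposed by Ehrlich et al.\ \cite{ehrlich}.

Our subject is the central result of \cite{gg} on pseudo-inverses, Theorem~2
there, which establishes existence, uniqueness, and continuity over a compact
domain. Its proof, the only one we know of, defines the inverse on the image
of the operator, extends it to the remaining points so as to enforce the
second axiom, and then checks that the extension is still optimal. We define
the inverse at all points by one minimization, in which a fixed order serves
as the last criterion.

The tools are classical. The consistency of choices made according to a fixed
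order is a basic fact of choice theory (see, e.g., Sen \cite{sen}). The
midpoint argument for uniqueness of nearest points is the textbook one, and
our continuity argument is the one underlying Berge's maximum theorem
\cite{berge}. What we add is the use of a fixed order to obtain the second
axiom. Specifically:
\begin{enumerate}
\item We prove \cite[Theorem~2]{gg} in full, using none of the auxiliary
results of that paper (Sections~\ref{sec:min} and~\ref{sec:compact}).
\item We characterize existence and uniqueness of a pseudo-inverse for every
operator, and deduce \cite[Theorem~3]{gg} without its case analysis
(Section~\ref{sec:beyond}).
\item We prove \cite[Theorem~5]{gg} in arbitrary normed spaces, avoiding an
unsupported step in the original proof (Subsection~\ref{subsec:proj}).
\end{enumerate}
The two algebraic characterizations in \cite{gg}, of $\{1,2\}$-inverses and
of the Drazin inverse, are not needed for these results. Short direct proofs
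of both appear in the appendix.

\medskip\noindent
{\bf Some definitions and notations.}
Outside the appendix, $V$ and $W$ are nonempty subsets of real or complex
normed spaces, and $T:V\to W$ is an arbitrary map. Composition is written as
juxtaposition. A \emph{source} of $w$ is an element of $T^{-1}(\{w\})$. Tuples
are compared lexicographically, that is, by the first entry in which they
differ. A set $C\subseteq W$ is \emph{Chebyshev} if each $w\in W$ has exactly
one nearest point in $C$, denoted $P_C(w)$.

\section{The Pseudo-Inverse as a Single Minimum}\label{sec:min}
For $w\in W$, let $H_w$ be the possibly empty set of minimizers over $V$ of
the pair
\[
c_w(v)=\bigl(\|T(v)-w\|,\ \|v\|\bigr)\;.
\]
Its elements are the \emph{best approximate solutions} of $T(v)=w$: they have
the least residual, and subject to that, the least norm.

\begin{definition}[Pseudo-inverse {\cite[Definition~3]{gg}}]
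A map $S:W\to V$ is a pseudo-inverse of $T$ if
\[
\textup{BAS: } S(w)\in H_w \text{ for all } w\in W,
\qquad\qquad
\textup{MP2: } STS=S\;.
\]
\end{definition}

Choosing from each $H_w$ independently may violate MP2
\cite[Claim~2]{gg}. Choosing by a common order cannot.

\begin{lemma}[Ordered tie-breaking]\label{lem:order}
Suppose that $V$ is totally ordered and that every $H_w$ has a first element
$S(w)$. Then $S$ is a pseudo-inverse of $T$.
\end{lemma}
\begin{proof}
BAS holds by definition, and $S(w)$ is the unique minimizer over $V$ of
\[
\kappa_w(v)=\bigl(\|T(v)-w\|,\ \|v\|,\ v\bigr)\;.
\]
Let $v=S(w)$ and $u=S(T(v))$. Since $u$ minimizes $\kappa_{T(v)}$,
\[
\bigl(\|T(u)-T(v)\|,\ \|u\|,\ u\bigr)\le\bigl(0,\ \|v\|,\ v\bigr)\;.
\]
Hence $T(u)=T(v)$ and $(\|u\|,u)\le(\|v\|,v)$. This gives
$\kappa_w(u)\le\kappa_w(v)$, so $u=v$, which is MP2.
\end{proof}

\section{Continuous Operators on Compact Domains}\label{sec:compact}
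We can now prove the main theorem.

\begin{theorem}[{\cite[Theorem~2]{gg}}]\label{thm:main}
Suppose that $V$ is compact and $T:V\to W$ is continuous.
\begin{enumerate}
\item The operator $T$ has a pseudo-inverse, defined on all of $W$.
\item If, moreover, $T$ is injective, $W$ is a Hilbert space, and $T(V)$ is
convex, then $T(V)$ is Chebyshev, the only pseudo-inverse of $T$ is
$T^{-1}P_{T(V)}$, and this map is continuous.
\end{enumerate}
\end{theorem}
\begin{proof}
\begin{enumerate}
\item The minimizers of the continuous function $v\mapsto\|T(v)-w\|$ form a
nonempty compact set $G_w$. The norm attains a minimum on $G_w$, so
$H_w\neq\emptyset$. Well-order $V$ and apply Lemma~\ref{lem:order}.

\item Let $u,v\in G_w$, with common residual $m$. The midpoint of $T(u)$ and
$T(v)$ lies in $T(V)$, so by the parallelogram law,
\[
m^2\le\Bigl\|\frac{T(u)+T(v)}{2}-w\Bigr\|^2=m^2-\frac14\|T(u)-T(v)\|^2\;.
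\]
Thus $T(u)=T(v)$, so $T(V)$ is Chebyshev and, by injectivity, $G_w$ is the
single point $T^{-1}P_{T(V)}(w)$. By BAS, any pseudo-inverse $S$ equals
$T^{-1}P_{T(V)}$.

Now let $w_n\to w$, and let $v$ be a subsequential limit of $S(w_n)$. Passing
to the limit along that subsequence in
\[
\|TS(w_n)-w_n\|\le\|TS(w)-w_n\|
\]
shows that $v\in G_w=\{S(w)\}$. Since $V$ is compact, it follows that
$S(w_n)\to S(w)$.\qedhere
\end{enumerate}
\end{proof}

It is useful to compare the two proofs. Both obtain $H_w\neq\emptyset$ in the
same way. For part~1, the proof in \cite{gg} goes on to use a characterization
of $\{1,2\}$-inverses (Lemma~1 there), separate definitions on and off $T(V)$,
and a verification of BAS for the second definition. All of these are replaced
by the comparison in Lemma~\ref{lem:order}. For part~2, it uses the Hilbert
projection theorem, the variational inequality and Lipschitz bound of Cheney
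and Goldstein (proved in its appendix), the continuity of $T^{-1}$, and a
separate uniqueness criterion (Claim~4 there). None of these is invoked above,
since the continuity of $S$ is read directly from its minimality.

\begin{remark}[An explicit order]\label{rem:explicit}
The well-ordering is only a convenience here. The sets $H_w$ are compact, so
any total order in which nonempty compact sets have first elements will do.
For $V\subseteq\mathbb{R}^n$, compare coordinates lexicographically. For a
general compact $V$, take a dense sequence $(a_j)$ and compare the sequences
$(\|v-a_j\|)_{j\ge1}$, which are distinct for distinct points. Minimizing
these distances one after another over a nonempty compact set produces nested
nonempty compact sets, and their common point is the first element.
\end{remark}

\begin{remark}
The inner product and convexity served only to show that $T(V)$ is Chebyshev.
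Part~2 therefore holds for any subset $W$ of a normed space, provided that $T$
is injective and $T(V)$ is Chebyshev in $W$.
\end{remark}

\section{Beyond Compact Domains}\label{sec:beyond}
Lemma~\ref{lem:order} involves no topology, and the order in it is ours to
choose. This yields the following criterion, which was given for points in the
image of $T$ in \cite[Lemma~2]{gg}.

\begin{claim}[Existence and uniqueness]\label{cla:criterion}
An operator $T$ has a pseudo-inverse iff every $H_w$ is nonempty. It has
exactly one iff every $H_w$ is a singleton.
\end{claim}
\begin{proof}
BAS requires every $H_w$ to be nonempty, so assume that this holds. Given
$w\in W$ and $v\in H_w$, well-order $V$ with $v$ first. Lemma~\ref{lem:order}
yields a pseudo-inverse with $S(w)=v$. Thus $H_w$ is precisely the set of
values taken at $w$ by pseudo-inverses, and both statements follow.
\end{proof}

\subsection{Increasing Unions}
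In \cite{gg}, uniqueness in the next theorem is proved by modifying a
pseudo-inverse and checking both axioms again, case by case.
Claim~\ref{cla:criterion} makes this unnecessary.

\begin{theorem}[{\cite[Theorem~3]{gg}}]\label{thm:limit}
Let $V$ be the union of $V_1\subseteq V_2\subseteq\cdots$, and let
$S_n:W\to V_n$ be a pseudo-inverse of $T|_{V_n}$. Suppose that for each
$w\in W$ the sequence $S_n(w)$ is eventually constant, with value $S(w)$. Then
$S$ is a pseudo-inverse of $T$. If each $T|_{V_n}$ has only one
pseudo-inverse, then so does $T$.
\end{theorem}
\begin{proof}
Fix $w\in W$ and $v\in V$. For all large $n$ we have $v\in V_n$, and $S_n$
agrees with $S$ at both $w$ and $TS(w)$. Hence $c_w(S(w))\le c_w(v)$ and
$STS(w)=S_nTS_n(w)=S(w)$, giving BAS and MP2.

If $v\in H_w$, then for such $n$ it also minimizes $c_w$ over $V_n$. Under the
uniqueness assumption, Claim~\ref{cla:criterion} applied to $T|_{V_n}$ gives
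$v=S_n(w)=S(w)$. Thus $H_w=\{S(w)\}$.
\end{proof}

\subsection{Composition with a Projection}\label{subsec:proj}
Part~2 of the following theorem is stated in \cite{gg} for a Hilbert space
$W$, and its proof there relies on the assertion that Chebyshev sets in
Hilbert spaces are convex. In infinite dimensions this is a long-standing
question of Efimov, Stechkin, and Klee, to which a recent preprint
\cite{bardamov} gives a negative answer. The conclusion nevertheless holds,
with no assumption on $W$.

\begin{theorem}[cf.\ {\cite[Theorem~5]{gg}}]\label{thm:proj}
Let $C\subseteq T(V)$ be Chebyshev in $W$, and put $R=P_CT$. Let $B_w$ be the
set of sources of $P_C(w)$ under $R$ that have least norm, and let
$W'=\{w\in W:B_w\neq\emptyset\}$.
\begin{enumerate}
\item We have $P_C(W')\subseteq W'\cap C$. For any choice of $s(y)\in B_y$,
$y\in W'\cap C$, the map $S=sP_C$ satisfies BAS and MP2 for $R$ at every point
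of $W'$.
\item If $T$ is continuous and closed balls in $V$ are compact, then $W'=W$.
\end{enumerate}
\end{theorem}
\begin{proof}
\begin{enumerate}
\item Since $B_w=B_{P_C(w)}$, the inclusion holds and $S(w)\in B_w$. Since
$R(V)=C$, the minimizers of $\|R(v)-w\|$ are the sources of $P_C(w)$ under
$R$, so BAS holds. Finally, $RS=P_C$ on $W'$, so $SRS=sP_CP_C=S$ there.
\item For each $y\in C$, the nonempty set
\[
R^{-1}(\{y\})=\bigcap_{z\in C}\bigl\{v\in V:\|T(v)-y\|\le\|T(v)-z\|\bigr\}
\]
is closed in $V$. Fix an element $v_0$ of it. Its elements of norm at most
$\|v_0\|$ form a nonempty compact set, on which the norm attains a minimum.
Hence every $B_w$ is nonempty.\qedhere
\end{enumerate}
\end{proof}

\section{Discussion and Conclusion}
The definition of the nonlinear pseudo-inverse combines a pointwise condition,
BAS, with a condition that links different points, MP2. A fixed tie-breaking
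order takes care of the link. As a result, MP2 restricts which selections are
pseudo-inverses, but has no effect on whether one exists or whether it is
unique. Both questions concern only the individual minimization problems, and
in the setting of the main theorem they are answered by compactness and
convexity. The construction is also pointwise. On a compact subset of
$\mathbb{R}^n$, the value at $w$ is found by minimizing the residual, then the
norm, then each coordinate in turn, without reference to the value at any
other point.

\appendix
\section{Additional Claims}\label{sec:app}
Here $V$ and $W$ are arbitrary nonempty sets. A map $S:W\to V$ is a
\emph{$\{1,2\}$-inverse} of $T:V\to W$ if $TST=T$ (MP1) and $STS=S$ (MP2).
Call a pair $(V_0,P_0)$ \emph{admissible} for $T$ if $P_0:W\to T(V)$ fixes
$T(V)$ pointwise and each point of $T(V)$ has exactly one source in
$V_0\subseteq V$. The latter condition says that $T|_{V_0}$ is a bijection
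onto $T(V)$.

\begin{claim}[cf.\ {\cite[Theorem~1]{gg}}]\label{cla:12}
Let $T:V\to W$.
\begin{enumerate}
\item If $(V_0,P_0)$ is admissible, then $S=(T|_{V_0})^{-1}P_0$ is the only
$\{1,2\}$-inverse of $T$ with $ST(V)=V_0$ and $TS=P_0$.
\item Every $\{1,2\}$-inverse $G$ of $T$ arises in this way, from the pair
$(GT(V),TG)$.
\end{enumerate}
\end{claim}
\begin{proof}
\begin{enumerate}
\item The map $S$ is the only map into $V_0$ with $TS=P_0$. We have
$TST=P_0T=T$. Also, $ST$ fixes $V_0$ pointwise, so $STS=S$ and $ST(V)=V_0$.
Any $\{1,2\}$-inverse $G=GTG$ maps into $GT(V)$, which gives uniqueness.
\item By MP1, $TG$ fixes $T(V)$ pointwise. Hence the only source of
$y\in T(V)$ in $GT(V)$ is $G(y)$. The pair is thus admissible, and part~1
applies.\qedhere
\end{enumerate}
\end{proof}

This contains all of \cite[Theorem~1]{gg}, whose parts~1 and~2 have just been
shown. Since $T$ is a $\{1,2\}$-inverse of $S$, it arises from the pair
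$(TS(W),ST)=(T(V),ST)$, which is part~3. A matrix $T$ and its Moore-Penrose
inverse $T^\dagger$ are $\{1,2\}$-inverses of each other, so applying the
claim in both directions gives part~4, with no singular value decomposition or
dimension count.\footnote{The set printed there as $W_0=T^\dagger(V)$ should
read $W_0=T(V)$.} MP1 makes $TS$ and $ST$ idempotent, and forces $S=T^{-1}$
when $T$ is bijective. These are parts~5 and~6.

Finally, a \emph{Drazin inverse} of $T:V\to V$ is a map $G:V\to V$ with
$GT=TG$, $GTG=G$, and $T^mGT=T^m$ for some $m\ge1$. There is at most one such
map \cite[Theorem~1]{drazin}. The proof below is a rearrangement of the one in
\cite{gg}. For the underlying view of the Drazin inverse as an ordinary
inverse on the eventual image, see also \cite{cockett}.

\begin{claim}[{\cite[Theorem~8]{gg}}]
A map $T:V\to V$ has a Drazin inverse iff, for some $k\ge0$, it restricts to a
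bijection $U$ of $Y=T^k(V)$ onto itself. The inverse is then $U^{-(k+1)}T^k$.
\end{claim}
\begin{proof}
Given a Drazin inverse $G$, take $k=m$. Both $T$ and $G$ commute with $T^k$,
so they map $Y$ into itself, and $GT=TG$ is the identity on $Y$. Thus $U$ is
bijective.

Conversely, put $G_j=U^{j-k}T^k$ for $j\in\mathbb{Z}$. This map takes values
in $Y$, acts on $Y$ as $U^j$, and equals $T^j$ when $j\ge k$. We have
$G_iG_j=G_{i+j}$ and $TG_j=G_jT=G_{j+1}$, so the three axioms for $G_{-1}$,
with $m=k+1$, follow by adding indices.
\end{proof}

\begin{thebibliography}{99}
\bibitem{penrose55} R.~Penrose. A generalized inverse for matrices.
\emph{Proc. Cambridge Philos. Soc.} 51 (1955), 406--413.

\bibitem{penrose56} R.~Penrose. On best approximate solutions of linear matrix
equations. \emph{Proc. Cambridge Philos. Soc.} 52 (1956), 17--19.

\bibitem{nashed} M.~Z. Nashed and G.~F. Votruba. A unified approach to
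generalized inverses of linear operators: II. Extremal and proximal
properties. \emph{Bull. Amer. Math. Soc.} 80, no.~5 (1974).

\bibitem{big} A.~Ben-Israel and T.~N.~E. Greville. \emph{Generalized Inverses:
Theory and Applications}, 2nd ed. Springer, 2003.

\bibitem{dermanis} A.~Dermanis. Generalized inverses of nonlinear mappings and
the nonlinear geodetic datum problem. \emph{J. Geodesy} 72 (1998), 71--100.

\bibitem{gg} E.~Gofer and G.~Gilboa. Generalized inversion of nonlinear
operators. \emph{J. Math. Imaging Vision} (2024). arXiv:2111.10755.

\bibitem{ggconf} E.~Gofer and G.~Gilboa. Theoretical foundations for
pseudo-inversion of nonlinear operators. In \emph{SSVM 2023}, LNCS 14009,
29--41. Springer, 2023.

\bibitem{ehrlich} Y.~Ehrlich, A.~Arad, N.~Berman, and A.~Shocher. Surjective
pseudo-invertible neural networks. arXiv:2602.06042, 2026.

\bibitem{sen} A.~K. Sen. Choice functions and revealed preference.
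\emph{Rev. Econom. Stud.} 38 (1971), 307--317.

\bibitem{berge} C.~Berge. \emph{Topological Spaces}. Oliver and Boyd, 1963.

\bibitem{bardamov} I.~Bardamov and Y.~Skvortsov. Nonconvex Chebyshev sets in
real Hilbert spaces. arXiv:2612.13653, 2026.

\bibitem{drazin} M.~P. Drazin. Pseudo-inverses in associative rings and
semigroups. \emph{Amer. Math. Monthly} 65 (1958), 506--514.

\bibitem{cockett} R.~Cockett, J.-S. Pacaud Lemay, and P.~V. Srinivasan. Drazin
inverses in categories. arXiv:2402.18226, 2024.
\end{thebibliography}

\end{document}
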